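# Co-Designed Event-Triggered Extremum Seeking with Deliberately Ill-Conditioned Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many transmissions Hessian uncertainty forces on an event-triggered extremum seeking loop with a constant gain and a memoryless trigger. The map is quadratic, strictly convex and measured without noise. For $n$ inputs, a bound $\kappa$ on the Hessian condition number and any $\varepsilon\in(0,1)$, we construct a diagonal gain and a continuous, direction-dependent relative threshold. In the average system they reduce the optimality gap by the factor $\varepsilon$ within $(3^n-1)/2$ events. The design depends on $\kappa$ and $\varepsilon$, but the count does not. The gain is deliberately ill-conditioned, and for $n\ge3$ this is necessary among symmetric gains. If the condition number of the gain is at most $\kappa^{n-2}$, no continuous, scale-invariant, memoryless sampling rule beats the worst-case contraction of the best periodic sampling on $\{I\preceq H\preceq\kappa I\}$. For two inputs, a single explicit design converges at a factorial rate, uniformly over all positive definite Hessians. Arbitrarily small contraction per event is also obtained, semiglobally, for the dithered loop with a moving-average filter and a dwell time of one dither period.

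## I. INTRODUCTION

Extremum seeking (ES) locates the optimizer of an unknown map by dithering its input and demodulating its output [1], [2]. Event-triggered control saves communication by holding the input until a measured error crosses a threshold [3]. The two have been combined in gradient [4], Newton [5] and small-gain [6] schemes. These follow the emulation approach, in which the trigger is fitted to a controller chosen beforehand.

Luo, Coutinho, Rodrigues, Oliveira and Krstic [7] recently proposed choosing the gain and a quadratic trigger together, through linear matrix inequalities (LMIs) over a polytope of Hessians. Their computations suggest that communication grows with the uncertainty in the curvature, and that full gains outperform diagonal ones. This raises a question about the architecture itself. *If the gain is constant and the trigger has no memory, does curvature uncertainty have an unavoidable cost in transmissions, and which gains allow a trigger to avoid it?*

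At event times, the average ES loop is a preconditioned gradient method, and the trigger is its line search. For Hessian condition number $\kappa$, the best constant step contracts by $(\kappa-1)/(\kappa+1)$. Exact line search has the same worst case, and it and related memoryless rules are known to zigzag [8], [9]. Chebyshev steps replace $\kappa$ by $\sqrt\kappa$ but need a step counter [10]. Conjugate gradients [11] and the planar method of [12] terminate finitely but store past data. Preconditioners are normally chosen to lower the condition number [13]. On the control side, [14] studies homogeneous triggers as maps of projective space and shows that stationary sampling patterns must exist in odd dimensions. An impossibility result for event-triggered $h_\infty$ control is given in [15].

This paper shows that the cost can be avoided. On any polytope of positive definite Hessians, a diagonal gain and a static trigger make the contraction per event as small as desired (Theorem 1). By comparison, every solution of the LMIs of [7] has contraction factor at least $1/2$. The gain is used to *separate* the modes of the loop, so that the signs of the fast modes can serve as memory.

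Theorem 2 shows that, for symmetric gains and at least three inputs, such separation is necessary when only spectral bounds on the Hessian are known. In particular, the gain $K=-I$, which is optimal for periodic sampling, then benefits from no trigger in our class. Theorem 3 carries the contraction over to a dithered loop.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\operatorname{cond}X=\|X\|\|X^{-1}\|$. For $\kappa\ge1$,
$$\mathcal H_\kappa=\{H=H^\top: I\preceq H\preceq\kappa I\},\qquad \delta_\kappa=\frac{\kappa-1}{\kappa+1}.$$
A superscript $+$ marks a value at the next event.

## II. PROBLEM FORMULATION

### A. Static Map and Dither Signals

Consider
$$y=Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad\theta\in\mathbb R^n,$$
where $Q^*$, $\theta^*$ and $H$ are constant and unknown.

**Assumption 1.** $H$ belongs to a known compact set $\mathcal H$ of positive definite matrices, for example a polytope.

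The input is $\theta=\hat\theta+S(t)$, and $\tilde\theta=\hat\theta-\theta^*$ is the estimation error. The probing and demodulation signals have entries $S_i=a_i\sin(\omega_i'\omega t)$ and $M_i=(2/a_i)\sin(\omega_i'\omega t)$. Here $a_i>0$, the $\omega_i'$ are distinct positive integers, and $T=2\pi/\omega$ is a common period.

### B. Average Closed-Loop System

In the average system of [7], the gradient estimate is $G=H\tilde\theta$. Let $K$ be a nonsingular gain, and put $B=-K$ and $g_k=G(t_k)$, with $t_0=0$. On $[t_k,t_{k+1})$ the control is $\dot{\hat\theta}=Kg_k$, so that
$$G(t)=g_k-(t-t_k)v_k,\qquad e(t):=g_k-G(t)=(t-t_k)v_k,\qquad v_k=HBg_k.$$
The function $V(g)=g^\top H^{-1}g$ is twice the optimality gap $Q(\hat\theta)-Q^*$. If $g_k=0$, the loop stops and we set $g_j=0$ for $j\ge k$.

### C. Triggering Mechanisms and Contraction per Event

Between two events, all that can be observed is the pair $(g_k,v_k)$. Let
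$$\mathcal D=\{(g,sHBg): g\ne0,\ s>0,\ H\in\mathcal H\}.$$
A *sampling rule* is a continuous function $\tau:\mathcal D\to(0,\infty)$ with $\tau(sg,sv)=\tau(g,v)$ for $s>0$. It generates
$$t_{k+1}=t_k+\tau(g_k,v_k),\qquad g_{k+1}=g_k-\tau(g_k,v_k)v_k.\tag{1}$$
The rule is *static* if also $\tau(g,sv)=\tau(g,v)/s$ for $s>0$. A static rule is realized by the relative-threshold trigger
$$t_{k+1}=\inf\Big\{t>t_k:\ \|e(t)\|>r\Big(\frac{g_k}{\|g_k\|},\frac{e(t)}{\|e(t)\|}\Big)\|g_k\|\Big\},\tag{2}$$
where $r$ is the restriction of $\tau$ to unit vectors. Since $g_k=G+e$, this test involves only the current values of $G$ and $e$. It uses no clock, counter or Hessian estimate. Applying Tietze's theorem to $\log r$, we take $r$ to be positive and continuous on all pairs of unit vectors.

Communication is measured by the worst-case *contraction per event*
$$\rho=\sup_{H\in\mathcal H,\ g_0}\ \limsup_{k\to\infty}\|g_k\|^{1/k}.$$
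Three families of rules serve as benchmarks.

*Periodic sampling.* Let $\mathcal H=\mathcal H_\kappa$ and let $\tau$ be constant. Every eigenvalue $z$ of $\tau B$ satisfies $\kappa|1-z|+|1-\kappa z|\ge\kappa-1$. Taking $H=I$ and $H=\kappa I$ gives $\rho\ge\delta_\kappa$ for every gain. Equality holds for $B=I$ and $\tau=2/(1+\kappa)$.

*Quadratic triggers.* In [7], an event occurs when $e^\top Q_ee>G^\top Q_GG$. Evaluating the matrix inequality in the proof of [7, Lemma 1] at $e=-G$ gives $Q_e\succ Q_G\succ0$. The inter-event time is therefore the unique positive root of a concave quadratic, and it is a static rule. In the norm defined by $Q_e$, one has $\|e\|\le\|G\|$ when the event occurs, so $\|g_k\|\le2\|g_{k+1}\|$. Thus $\rho\ge1/2$ for every such design.

*Line searches.* For symmetric $B\succ0$, the Cauchy and minimal-gradient rules are
$$\tau_C=\frac{g^\top Bg}{g^\top Bv},\qquad \tau_M=\frac{g^\top Bv}{v^\top Bv}.$$
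Both are static, and $\tau_M\le\tau_C$ by the Cauchy–Schwarz inequality. Moreover,
$$V(g-tv)=V(g)-t(2\tau_C-t)\,g^\top Bv\le V(g),\qquad 0\le t\le2\tau_C.\tag{3}$$

## III. CO-DESIGN CONDITION AND STABILITY ANALYSIS

We first show how to add one input to a design, and deduce the event count for the average system. We then prove that an ill-conditioned gain is needed. The dithered loop is treated last.

### A. Co-Design Condition

Call $(B,\tau)$ an *$(N,\kappa,\varepsilon)$-design* if:

- $B\succeq I$ is diagonal;
- $\tau\le\frac32\tau_C$ is a static rule for $\mathcal H_\kappa$;
- $V(g_N)\le\varepsilon V(g_0)$ for all $H\in\mathcal H_\kappa$ and all $g_0$.

Let $(\bar B,\bar\tau)$ be a design in dimension $n-1$. In dimension $n$, write $g=(\bar g,g_{\rm f})$ and $v=(\bar v,x)$, where $g_{\rm f}$ and $x$ are scalars, and put $w=x/\|v\|$. For positive parameters $L,\beta,\gamma$, set $B=\operatorname{diag}(\bar B,L)$ and
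$$\tau_-=\tfrac32\tau_C,\qquad \tau_0=\min\{\bar\tau(\bar g,\bar v),\tau_-\},\qquad \tau_+=\tau_M+\frac{\gamma\|g\|}{L\|v\|}.$$
These are blended into
$$\tau=\chi_-\tau_-+\chi_0\tau_0+\chi_+\tau_+,\tag{4}$$
where
$$\chi_\pm=\min\{1,\max\{0,\pm w/\beta-1\}\},\qquad \chi_0=1-\chi_--\chi_+.$$
Thus $\tau=\tau_0$ for $|w|\le\beta$, and $\tau_0$ is needed only for $|w|\le2\beta$.

**Lemma 1.** *Let $\kappa\ge1$ and $0<\varepsilon<1$, and let $(\bar B,\bar\tau)$ be an $(N,2\kappa,\varepsilon/2)$-design in dimension $n-1$. Take $\beta$ sufficiently small, $\gamma=\beta\sqrt\varepsilon/(2\kappa^{3/2})$, and then $L$ sufficiently large. Then (4) gives a $(3N+1,\kappa,\varepsilon)$-design in dimension $n$.*

**Proof.** Throughout, $H\in\mathcal H_\kappa$, $\beta\le1/(12\kappa^2)$ and $L\ge\|\bar B\|$.

*Step 1: Coordinates.* Write
$$H=\begin{bmatrix}\bar H+hcc^\top&hc\\hc^\top&h\end{bmatrix}.$$
Then $1\le h\le\kappa$ and $\|c\|\le\kappa$. Also $I\preceq\bar H\preceq\kappa I$, because $\bar H^{-1}$ is a principal block of $H^{-1}$. Define
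$$\bar b=\bar B\bar g,\qquad p=\bar g-cg_{\rm f},\qquad \bar V(p)=p^\top\bar H^{-1}p.$$
Direct computation from $v=HBg$ gives
$$x=h(c^\top\bar b+Lg_{\rm f}),\qquad \bar v=\bar H\bar b+cx,\qquad V(g)=\bar V(p)+g_{\rm f}^2/h,\tag{5}$$
$$p^+=p-\tau\bar H\bar b,\qquad g_{\rm f}^+=g_{\rm f}-\tau x,\qquad \tau_C=\frac{\bar g^\top\bar b+Lg_{\rm f}^2}{\bar b^\top\bar H\bar b+x^2/h}.\tag{6}$$
Furthermore,
$$\|g\|\le\|Bg\|\le\|v\|\le\kappa\|\bar b\|+(\kappa+1)|x|.\tag{7}$$

*Step 2: The rule is admissible.* If $|w|\le2\beta$, then (7) gives
$$|x|\le3\beta\kappa\|\bar b\|.\tag{8}$$
Hence $\bar b\ne0$ and $\|cx\|\le\|\bar b\|/4$. Some symmetric matrix of norm at most $1/4$ maps $\bar b$ to $cx$: take a multiple of a reflection or of the identity. Therefore $\bar v=\bar H'\bar B\bar g$, where $\frac34I\preceq\bar H'\preceq(\kappa+\frac14)I$.

Since $\operatorname{cond}\bar H'\le2\kappa$, the value $\bar\tau(\bar g,\bar v)$ is defined. By homogeneity and compactness, it lies between two positive constants independent of $\beta$ and $L$. It follows that (4) is a continuous static rule.

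Finally, $\tau_C\ge1/(\kappa L)$ and $\gamma\le1/(2\kappa)$, so $\tau_+\le\tau_C+\gamma/L\le\frac32\tau_C$. Thus $\tau\le\frac32\tau_C$, and $V(g_k)$ is nonincreasing by (3).

*Step 3: Choice of $\beta$.* Say that $g$ is *in the shell* if $\varepsilon\le V(g)\le1$. In the shell, $\sqrt\varepsilon\le\|g\|\le\sqrt\kappa$, and $\bar b$ is bounded independently of $L$. Call a step *slow* if it starts in the shell with $|w|\le\beta$.

Let $F(p)=p-\bar\tau(p,\bar H\bar Bp)\bar H\bar Bp$, with $F(0)=0$, be the sample map of the given design. It is jointly continuous in $(\bar H,p)$, and $\bar V(F^N(p))\le\frac\varepsilon2\bar V(p)$. By compactness there is $\xi>0$, independent of $\bar H$, such that
$$\bar V(p_0)\le1,\quad\|p_{j+1}-F(p_j)\|\le2\xi\ \ (0\le j<N)\quad\Longrightarrow\quad\bar V(p_N)\le\tfrac34\varepsilon.\tag{9}$$

At a slow step, (8) and (5) give $x=O(\beta)$ and $g_{\rm f}=O(1/L)$. Hence $\bar g=p+O(1/L)$ and $\bar v=\bar H\bar Bp+O(\beta+1/L)$, while $\bar V(p)\ge\varepsilon/2$ for large $L$.

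Let $\beta+1/L\to0$. Then $\bar\tau(\bar g,\bar v)-\bar\tau(p,\bar H\bar Bp)\to0$ uniformly. By (6), also $\tau_C-\bar\tau_C(p,\bar H\bar Bp)\to0$ uniformly, where $\bar\tau_C$ is the Cauchy rule for $\bar B$. Since $\bar\tau\le\frac32\bar\tau_C$, we obtain $\tau_0-\bar\tau(p,\bar H\bar Bp)\to0$. We may therefore fix $\beta$ so that, for all large $L$, every slow step satisfies
$$\|p^+-F(p)\|\le\xi,\qquad (g_{\rm f}^+)^2\le\varepsilon/8.\tag{10}$$

*Step 4: The fast variable.* With $\beta$ and $\gamma$ fixed, take any sequence $L\to\infty$, with matrices $H$ and points $g$ in the shell that may depend on $L$. We claim:

- **(F1)** If $\limsup x<0$, then $x^+\to+\infty$.
- **(F2)** If $w\ge\beta$, then $\limsup x^+<0$.
- **(F3)** If $x\to+\infty$, then $\limsup x^+<0$, $p^+-p\to0$, and eventually $|x^+|\le\beta\sqrt\varepsilon$.

It suffices to prove these along subsequences on which $|x|$ is bounded or tends to infinity. Under each hypothesis $|x|$ is bounded away from zero, since $\|v\|\ge\sqrt\varepsilon$. Let $x(t)$ and $\bar b(t)$ be the values of $x$ and $\bar b$ at $g-tv$. By (5),
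$$x(t)=x-th(Lx+c^\top\bar B\bar v)=x\,[1-thL(1+o(1))],\tag{11}$$
where the $o(1)$ does not depend on $t$. In particular, $x(t)$ is affine in $t$.

If $x$ is bounded, (6) shows that $\tau_C$ is bounded away from zero. If $|x|\to\infty$, then $Lg_{\rm f}=(x/h)(1+o(1))$, and (6) gives $\liminf hL\tau_C\ge1$. In both cases (11) yields
$$\operatorname{sgn}(x)\,x(\tau_-)\to-\infty.\tag{12}$$
When $|w|\le2\beta$, $x$ is bounded by (8), so $\tau_0$ is bounded away from zero. Then (12) also holds with $\tau_0$ in place of $\tau_-$. For $x<0$, $\tau$ is a convex combination of $\tau_-$ and $\tau_0$. This proves (F1).

Now let $w\ge\beta$. By (7),
$$\tau_M\le\frac{\|v\|^2}{Lx^2}\le\frac1{L\beta^2}.\tag{13}$$
The definition of $\tau_M$ says that $(Bg)^\top HB(g-\tau_Mv)=0$. In the coordinates of Step 1, this reads
$$x(\tau_M)=-\frac hx\,\bar b^\top\bar H\,\bar b(\tau_M).$$
If $x$ is bounded, then $\bar b(\tau_M)=\bar b+o(1)$ by (13), so $\limsup x(\tau_M)\le0$. If $x\to+\infty$, then $x(\tau_M)\to0$, because $\bar b(\tau_M)$ is bounded by (3). Next, (11) gives
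$$x(\tau_+)=x(\tau_M)-\gamma h\|g\|w\,(1+o(1)),\qquad \gamma\beta\sqrt\varepsilon\le\gamma h\|g\|w\le\tfrac12\beta\sqrt\varepsilon.\tag{14}$$
Thus $\limsup x(\tau_+)<0$. Since $\tau$ is now a convex combination of $\tau_0$ and $\tau_+$, (F2) follows.

If $x\to+\infty$, then (7) gives $\liminf w\ge1/(\kappa+1)>2\beta$. So eventually $\tau=\tau_+=O(1/L)$, and (F3) follows from (6) and (14).

*Step 5: Counting events.* Suppose the conclusion fails along a sequence $L\to\infty$. Then there are trajectories with $V(g_0)=1$ and $V(g_{3N+1})>\varepsilon$, so $g_0,\dots,g_{3N+1}$ all lie in the shell.

The first $N$ steps cannot all be slow, since (9), (10) and (5) would give $V(g_N)\le\frac78\varepsilon$. Passing to a subsequence, there is a fixed $j\le N-1$ with $w_j<-\beta$ throughout or $w_j>\beta$ throughout. In the first case (F1) gives $x_{j+1}\to+\infty$. In the second, (F2) and (F1) give $x_{j+2}\to+\infty$. Hence $x_m\to+\infty$ for some fixed $m\le N+1$.

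By (F3), $p_{m+1}=p_m+o(1)$, step $m+1$ is eventually slow, and $\limsup x_{m+1}<0$. By (F1), $x_{m+2}\to+\infty$, so this pair of steps repeats. It occurs $N$ times, since $m+2N\le3N+1$.

By (10) and uniform continuity of $F$, the points $p_m,p_{m+2},\dots,p_{m+2N}$ satisfy the hypothesis of (9) for large $L$. The last step is slow, so $V(g_{m+2N})\le\frac78\varepsilon$. This is a contradiction. ∎

**Remark 1.** The appearance of the Schur complement $\bar H$ as a reduced model is familiar from singular perturbations [16]. Here the fast mode also stores one bit. After a transient, $x<0$ tells the trigger to advance the smaller design, and $x>0$ tells it to reset the fast mode. The term with $\gamma$ makes each reset overshoot slightly, which writes the next bit.

### B. Stability and Convergence of the Average System

**Theorem 1.** *Let $n\ge1$, $\kappa\ge1$, $0<\varepsilon<1$ and $N_n=(3^n-1)/2$. There are a diagonal gain $K\prec0$ and a static trigger (2) such that, for every $H\succ0$ with $\operatorname{cond}H\le\kappa$ and every $g_0$, the average system satisfies*
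$$V(G(t))\le\varepsilon^{\lfloor k/N_n\rfloor}V(g_0),\qquad t\ge t_k.\tag{15}$$
*The gain can be chosen with $\operatorname{cond}K\le\max\{2,\kappa,1/\varepsilon\}^{c_n}$, where $c_n$ depends only on $n$. On compact sets of such Hessians, the inter-event times are bounded above and away from zero, so the origin is globally exponentially stable and there is no Zeno behavior.*

*In particular, under Assumption 1, the infimum of $\rho$ over diagonal gains and static triggers is zero.*

**Proof.** For $n=1$, the choice $B=1$, $\tau=\tau_C$ gives $g_1=0$. Since $N_n=3N_{n-1}+1$, Lemma 1 provides $(N_n,\kappa,\varepsilon)$-designs for all $n,\kappa,\varepsilon$.

For a static rule, the sequence $(g_k)$ is unchanged when $H$ is multiplied by a positive scalar. The design therefore covers every $H$ with $\operatorname{cond}H\le\kappa$. Restarting every $N_n$ events and using (3) gives (15). The bounds on the inter-event times follow from continuity, homogeneity and compactness.

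For the bound on the gain, fix $n\ge2$. Iterating (4) gives a family of rules with parameters $(L_j,\beta_j,\gamma_j)_{j=2}^n$, where $1\le L_2\le\dots\le L_n=\operatorname{cond}K$. These rules are built from arithmetic operations, square roots, minima and maxima. The statement that the parameters define an $(N_n,s,1/s)$-design is therefore a first-order formula over the reals.

Let $\Lambda(s)$ be the infimum of $L_n$ subject to that statement. It is finite and nondecreasing on $[2,\infty)$, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is bounded near infinity by a power of its argument [17, Prop. 2.6.1]. Hence $\Lambda(s)+1\le s^{c_n}$ for all $s\ge2$ and some $c_n$. Take $s=\max\{2,\kappa,1/\varepsilon\}$. ∎

**Remark 2.** Multiplying $K$ by a positive constant, with $r$ unchanged, only rescales time. Any prescribed decay rate of the average system, as required in [7], can thus be met with the same sequence $(g_k)$.

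With two inputs, neither a graded gain nor a bound on the Hessian is needed. The next design is a static realization of the alternate minimization method of Dai and Yuan [18], who proved that method superlinear in the plane. We add that orientation can replace its step counter, and we give a bound that is uniform in $H$.

**Proposition 1.** *Let $n=2$ and $K=-I$. Use $\tau=\tau_M$ if $\det[g\ \ v]>0$, and $\tau=\tau_C$ otherwise. This is a static rule, and for every $H\succ0$, every $g_0$ and every $m\ge1$,*
$$V(g_{2m})\le V(g_0)\prod_{i=0}^{m-1}\frac1{1+i^2}.\tag{16}$$

**Proof.** The two formulas agree when $g$ and $v$ are parallel, so $\tau$ is continuous. If $g_0$ is an eigenvector of $H$, then $g_1=0$. Otherwise, after a rotation and a scaling, $H=\operatorname{diag}(1,\lambda)$ with $\lambda>1$.

Let $\zeta$ be the ratio of the second entry of $g$ to the first. It has the sign of $\det[g\ \ v]$. A Cauchy step makes $g^+\perp g$, so $\zeta^+=-1/\zeta$. A minimal-gradient step makes $g^+\perp Hg$, so $\zeta^+=-1/(\lambda\zeta)$. The two types of step therefore alternate, and $s=\log|\zeta|$ drops by $\alpha=\log\lambda$ from one Cauchy step to the next.

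By (3), minimal-gradient steps do not increase $V$, and a Cauchy step multiplies $V$ by
$$1-\frac{(1+\zeta^2)^2}{(1+\lambda\zeta^2)(1+\zeta^2/\lambda)}=\frac{\cosh\alpha-1}{\cosh\alpha+\cosh2s}.$$
Order the first $m$ Cauchy steps by increasing $|s|$, with ranks $i=0,\dots,m-1$. The values of $s$ are spaced by $\alpha$, so the step of rank $i$ has $2|s|\ge i\alpha$. Since $\cosh i\alpha-1\ge i^2(\cosh\alpha-1)$, its factor is at most $1/(1+i^2)$. ∎

**Corollary 1.** *Under Assumption 1 with $n\ge2$, the infimum of $\rho$ over static triggers and gains $K=-\operatorname{diag}(1,1,L_3,\dots,L_n)$ with $1\le L_3\le\dots\le L_n$ is zero.*

**Proof.** Start the induction from Proposition 1 with accuracy $\varepsilon/2^{n-2}$. By (16), this takes $N=o(\log(1/\varepsilon))$ events as $\varepsilon\to0$. After $n-2$ applications of Lemma 1, the count is $N'\le3^{n-2}(N+1)$. Hence $\rho\le\varepsilon^{1/(2N')}\to0$. ∎

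### C. Necessity of an Ill-Conditioned Gain

Corollary 1 leaves the two smallest eigenvalues of $B$ equal. We now show that no other consecutive pair can be close.

We use the Borsuk–Ulam theorem in the following form [19, Sec. 4]. If $\Omega\subset\mathbb R^2$ is open, bounded and symmetric, $0\in\Omega$, and $\phi:\partial\Omega\to\mathbb R$ is continuous, then $\phi(q)=\phi(-q)$ for some $q\in\partial\Omega$.

**Lemma 2.** *Let $0<\lambda<\mu$ and $p\ne0$, and let $E$ be a two-dimensional subspace. Suppose that for each $q\in E$ some $H\in\mathcal H$ satisfies $HBp=\lambda p$ and $HBq=\mu q$. Then every sampling rule has $\rho\ge\delta:=(\mu-\lambda)/(\mu+\lambda)$.*

**Proof.** Put $\tau^*=2/(\lambda+\mu)$, so that $1-\lambda\tau^*=\delta$ and $1-\mu\tau^*=-\delta$. The hypothesis implies $p\notin E$, and
$$\phi(q)=\tau(p+q,\lambda p+\mu q)$$
is continuous on $E$.

If $\phi(0)\le\tau^*$, the trajectory $g_k=(1-\lambda\phi(0))^kp$ proves the claim. If some nonzero $q\in E$ has both $\tau(q,\mu q)\ge\tau^*$ and $\tau(-q,-\mu q)\ge\tau^*$, the trajectory from $q$ alternates between the two rays and satisfies $\|g_{k+1}\|\ge\delta\|g_k\|$.

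In the remaining case, consider
$$\Omega=\{q\in E:\ \min\{\phi(q),\phi(-q)\}>\tau^*\}.$$
This set is open and symmetric, and it contains $0$. It is also bounded. Otherwise, by homogeneity and continuity of $\tau$, a limit direction of $\Omega$ would fall under the second case.

Hence $\phi(q)=\phi(-q)$ for some $q\in\partial\Omega$, and the common value is $\tau^*$. For the matrix $H$ associated with $q$, the sequence $g_k=\delta^k(p+(-1)^kq)$ solves (1). ∎

**Theorem 2.** *Let $n\ge3$, $\kappa>1$ and $\mathcal H=\mathcal H_\kappa$. Let $\tau$ be any sampling rule, static or not.*

*(a) Suppose $B=-K$ is symmetric, with eigenvalues $d_1\le\dots\le d_n$. If $\rho<\delta_\kappa$, then $d_1>0$ and*
$$d_{i+1}>\kappa d_i,\qquad i=2,\dots,n-1.\tag{17}$$
*In particular, $\operatorname{cond}K>\kappa^{n-2}$. For diagonal $K$, the same holds when $\mathcal H$ is only the polytope of diagonal matrices with entries in $[1,\kappa]$.*

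*(b) For every nonsingular $K$, symmetric or not, there is a constant $c_K$, independent of $\kappa$ and $\tau$, such that $\rho\ge1-c_K/\kappa$.*

**Proof.** (a) If $d_1\le0$, then $H=I$ gives $\rho\ge1$. So let $d_1>0$, and suppose $d_{i+1}\le\kappa d_i$ for some $i\ge2$.

In an orthonormal eigenbasis of $B$, let $H$ be diagonal, with entry $\kappa$ in position $i$, entry $\kappa d_i/d_{i+1}\in[1,\kappa]$ in position $i+1$, and ones elsewhere. Then $HB$ has the eigenvalue $d_1$ and the repeated eigenvalue $\kappa d_i\ge\kappa d_1$. Lemma 2 gives $\rho\ge\delta_\kappa$. If $B$ is diagonal, the eigenbasis can be taken to consist of coordinate vectors.

(b) It suffices to treat large $\kappa$. Write $B=P+J$, with $P$ symmetric and $J$ skew-symmetric.

*Case 1: $P\succ0$.* Choose $p\ne0$ and a plane $E$ orthogonal to both $Bp$ and $B^\top p$. Any $p$ works for $n\ge4$, and for $n=3$ we take $p\in\ker J$. For unit $q\in E$ and $\mu\ge1$, let
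$$H_{q,\mu}=\frac{pp^\top}{p^\top Bp}+\mu\frac{qq^\top}{q^\top Bq}+\Pi_q,$$
where $\Pi_q$ is the orthogonal projector onto $\{Bp,Bq\}^\perp$. Then $H_{q,\mu}Bp=p$ and $H_{q,\mu}Bq=\mu q$.

A null vector of $H_{q,1}$ would lie in the span of $Bp$ and $Bq$ and be orthogonal to $p$ and $q$, so it is zero. By compactness, $m_1I\preceq H_{q,1}\preceq m_2I$ with $0<m_1\le m_2$ independent of $q$. Thus $H_{q,\mu}/m_1\in\mathcal H_\kappa$ for $\mu=\kappa m_1/m_2>1$. Lemma 2 gives $\rho\ge1-2m_2/(m_1\kappa)$.

*Case 2: $p^\top Pp<0$ for some $p$.* Let $\Pi$ be the orthogonal projector onto $(Bp)^\perp$. The matrix $H=pp^\top/|p^\top Bp|+\Pi$ is positive definite and satisfies $HBp=-p$. A positive multiple of it lies in $\mathcal H_\kappa$ for large $\kappa$, so $\rho\ge1$.

*Case 3: $P\succeq0$ and $Pp=0$ for a unit vector $p$.* Take $H=I+(\kappa-1)pp^\top$. Then $HB$ is similar to $P+\tilde J$, where $\tilde J=H^{1/2}JH^{1/2}$ is skew-symmetric and $\tilde Jp=\sqrt\kappa Bp\ne0$. Every eigenvalue $z$ has $|\operatorname{Re}z|\le\|B\|$, and one of largest modulus satisfies
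$$n|z|^2\ge-\operatorname{tr}\big[(P+\tilde J)^2\big]\ge\kappa\|Bp\|^2-n\|B\|^2.$$
For every real $t$, we have $|1-tz|^2\ge1-(\operatorname{Re}z)^2/|z|^2\ge1-O(1/\kappa)$. Multiplying (1) by a left eigenvector for $z$ completes the proof. ∎

**Remark 3.** The set $(1-\bar\sigma)H_0\preceq H\preceq(1+\bar\sigma)H_0$, with $0<\bar\sigma<1$, reduces to $\mathcal H_\kappa$ with $\delta_\kappa=\bar\sigma$. To see this, use the variable $H_0^{-1/2}g$ and replace $B$ by $(1-\bar\sigma)H_0^{1/2}BH_0^{1/2}$. For $n\ge3$, a gain proportional to $-H_0^{-1}$ therefore has $\rho\ge\bar\sigma$ on this set under every sampling rule. Periodic sampling already attains that value.

### D. Stability of the Dithered System

The raw estimate $M(t)y(t)$ vanishes at every multiple of $T$, so it is not pointwise close to its average. We therefore depart from [7] in two ways. First, we use a moving average, as in [20]:
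$$\hat G(t)=\frac1T\int_{t-T}^tM(s)y(s)\,ds,$$
with $\hat\theta$ constant on $[-T,0]$. Second, the trigger is evaluated only for $t\ge t_k+T$.

The control is $\dot{\hat\theta}=K\hat g_k$, where $\hat g_k=\hat G(t_k)$. The trigger is (2) with $\hat g_k$ in place of $g_k$ and $e=\hat g_k-\hat G$. Its threshold is read as zero when $\hat g_k=0$, and its inequality is read as false when $e=0$.

**Theorem 3.** *Let Assumption 1 hold. Suppose a gain and a static rule give $\|g_k\|\le C_0\rho_0^k\|g_0\|$ for all $H\in\mathcal H$ and all $g_0$, and let $\rho_0<\rho_1<1$. There is $C_1$ with the following property. For every $R>0$ and all sufficiently large $\omega$, every solution of the loop above with $H\in\mathcal H$ and $\|\tilde\theta(0)\|\le R$ satisfies*
$$\|\tilde\theta(t)\|\le C_1\rho_1^k\|\tilde\theta(0)\|,\qquad t\in[t_k,t_{k+1}).\tag{18}$$
*By Theorem 1, any $\rho_1\in(0,1)$ is attainable with a diagonal gain.*

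**Proof.** Over one period, $M$ has mean zero and $MS^\top$ has mean $I$. The function $M\,S^\top HS$ is odd and periodic, so its mean is zero. For constant $\hat\theta$, the filter thus returns $G=H\tilde\theta$ exactly.

Work up to the first time at which $\|\tilde\theta\|$ reaches a radius $R'>R$, fixed below. Comparing $\hat\theta(s)$ with $\hat\theta(t)$ in the integral gives
$$\|\hat G(t)-G(t)\|\le\nu\|\hat g_k\|,\qquad t_k+T\le t\le t_{k+1},$$
where $\nu=O(1/\omega)$ for fixed $R'$. Assume $\nu\le1$ and $T\le1$.

Put $\Delta_k=\hat g_k-G(t_k)$ and $W_k=\|\hat g_k\|+\|\Delta_k\|$. Then $\Delta_0=0$, $\|\Delta_{k+1}\|\le\nu\|\hat g_k\|$, and until the next event
$$\|e(t_k+s)-sHB\hat g_k\|\le\|\Delta_k\|+\nu\|\hat g_k\|,\qquad s\ge T.\tag{19}$$
Before that event, either $s\le T$ or $s\|HB\hat g_k\|\le\|\Delta_k\|+(1+\max r)\|\hat g_k\|$. Consequently,
$$\|G(t)\|\le CW_k\ \text{ on }[t_k,t_{k+1}),\qquad W_{k+1}\le CW_k,\tag{20}$$
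with $C\ge1$ independent of $R'$ and $\omega$. If no event ever follows $t_k$, then $W_k=0$.

Call an index $k$ *accurate* if $\|\Delta_k\|\le\sqrt\nu\|\hat g_k\|$. At an inaccurate index, $\|\hat g_k\|<\sqrt\nu\|\hat g_{k-1}\|$, so
$$W_k\le2\sqrt\nu\,W_{k-1}.\tag{21}$$

At an accurate index with $\hat g_k\ne0$, put $v=HB\hat g_k$ and let $\omega\to\infty$. By (19), no event occurs while $s\|v\|\le\frac12(\min r)\|\hat g_k\|$. For larger $s$, the direction of $e$ tends uniformly to that of $v$. Uniform continuity of $r$ gives $t_{k+1}-t_k=\tau(\hat g_k,v)+o(1)$. So $\hat g_{k+1}$ obeys (1) up to an error $o(1)\|\hat g_k\|$.

Fix $m$ with $C_0\rho_0^m\le\rho_1^m/2$. By continuity and homogeneity of (1), for large $\omega$ we have $W_{k+m}\le\rho_1^mW_k$ whenever $k,\dots,k+m$ are all accurate.

Suppose $\ell$ of the indices $1,\dots,k$ are inaccurate. Apply (21) to the transitions that end at them. The other transitions form at most $\ell+1$ runs. In each run, all but at most $m$ transitions can be grouped into accurate blocks of length $m$. Using (20) for the rest,
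$$W_k\le\rho_1^k\Big(\frac{2\sqrt\nu}{\rho_1}\Big)^{\ell}\Big(\frac C{\rho_1}\Big)^{m(\ell+1)}W_0\le\Big(\frac C{\rho_1}\Big)^m\rho_1^kW_0$$
for large $\omega$. Together with (20), this gives (18) with a constant $C_1\ge1$ independent of $R'$. With $R'=2C_1R$, the radius $R'$ is never reached. The dwell time excludes Zeno behavior. ∎

## IV. EXAMPLES

The figures below concern the average system. They are evaluations of the bounds above, and no simulation is involved.

*Two inputs.* The example of [7] has Hessians proportional to
$$H_0=\begin{bmatrix}100&30\\30&20\end{bmatrix},\qquad\operatorname{cond}H_0=11.$$
Its reported design has $Q_G=1.8974I$ and $Q_e=10.3763I$, so $\|g_{k+1}\|\ge\|g_k\|/1.428$. Reducing the gradient norm by $10^{-6}$ then takes at least 39 events from every nonzero initial condition. By (16), the design of Proposition 1 takes at most 22, without knowing $H_0$. It also reduces $V$ by $10^{-6}$ within 14 events for every positive definite Hessian.

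*Three inputs.* Let $\kappa=10^4$, and ask for $V$ to be reduced by $10^{-6}$. Take $K=-I$ and $H=\operatorname{diag}(1,\kappa,\kappa)$. Each trajectory in the proof of Lemma 2 then satisfies $V(g_k)\ge\delta_\kappa^{2k}V(g_0)$. Every sampling rule thus needs more than 34,000 events in the worst case. The design of Theorem 1 needs at most 13 on all of $\mathcal H_\kappa$.

## V. CONCLUSION

For noise-free, strictly convex quadratic maps, curvature uncertainty need not increase the number of transmissions of the average ES loop, even with a constant diagonal gain and a static trigger. With three or more inputs and only spectral bounds on the Hessian, this freedom depends on co-design. No fixed gain achieves it for all $\kappa$. A symmetric gain must have the gaps (17) before any continuous, scale-invariant, memoryless rule can beat the best periodic sampling.

The uncertainty is paid for in dynamic range. For fixed $n\ge3$ and a fixed target contraction below one, the least condition number of a symmetric gain lies, for large $\kappa$, between $\kappa^{n-2}$ and a power of $\kappa$. The reset in (4) shifts the threshold by only $\gamma/L$, so the construction relies on precise event detection.

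The proof gives no explicit value of $c_n$. It also remains open whether the gaps (17) alone suffice to beat periodic sampling, and whether $(3^n-1)/2$ can be replaced by a polynomial in $n$.
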